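\documentclass[12pt,a4paper]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\trel}{t_{\rm rel}}

\title[Accessibility and polynomial mixing]{The accessibility of convex bodies\\ and polynomial mixing\\ from every starting point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that every point of a convex body $X\subset\R^d$, $d\ge2$, can be taken to one fixed point by at most $k$ moves in $X$, boundary included, along $l$ given directions. We prove that hit and run restricted to these directions mixes from every starting point in $O(lk^4\log^3(kl))$ steps. For $l\ge k$ this is optimal up to the logarithmic factor. Conversely, mixing in $n$ steps from every point implies that $2n$ moves suffice. We also show that the density matrices of size $N\ge3$ require between $N^{N-1}$ and $O(N^N\log N)$ directions to be accessible.
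\end{abstract}

\maketitle

\section{Introduction}

This paper is about the speed of the derandomized hit and run algorithm of Collins, Kousha, Kulik, Szarek and \.Zyczkowski \cite{CKKSZ}. Given a convex body $X\subset\R^d$ and $l$ directions, the algorithm picks one of the directions at random and jumps to a uniform point of the corresponding chord through the current point. The body is $k$--accessible if $k$ moves along such chords lead from any point to a fixed one. It is shown in \cite{CKKSZ} that accessibility gives convergence uniformly in the starting point. The resulting bound on the number of steps is at least $(lR/r)^{k+d}$, where $R$ and $r$ are the radii of an outer and an inner ball. This is the price of waiting until the chain happens to follow one prescribed path.

We ask whether the mere existence of short paths forces fast mixing. For graphs it does not, as two cliques joined by an edge show. For convex bodies it does. Let $k$ be the least number for which $X$ is $k$--accessible, where paths may touch the boundary, and let $\tmix$ be the mixing time from the worst starting point. Our main result, Theorem \ref{main} in Section 4, gives for $d\ge2$
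\[
k/2\ \le\ \tmix\ \le\ C\,l\,k^4\log^3(kl)
\]
with an absolute constant $C$. No radii, no angles between the directions and no regularity of $X$ enter. In particular, accessibility is equivalent to uniform ergodicity. The same theorem bounds the relaxation time by $Cld^2k^2\log^2d$. Section 2 contains the elementary geometry behind these estimates, and Section 3 the functional inequality on which they rest.

Polynomial bounds are known for ordinary hit and run \cite{LV,CE} and for the coordinate directions \cite{LaV,NS,NRS}. For the latter, Kook and Vempala \cite{KV} bound the relaxation time of a body containing a unit ball by $Cd^3$ times its Poincar\'e constant. These mixing bounds depend on the initial density or on the initial distance to the boundary. They must do so, since without accessibility the worst-case mixing time is infinite. Uniform bounds are available for special bodies such as simplices \cite{S,KMP}. The work closest in spirit to \cite{CKKSZ} is that of Diaconis, Lebeau and Michel \cite{DLM}, whose ``weakly incoming'' condition is a local form of accessibility for polytopes. They find the rate of a local Metropolis chain as its step size tends to zero, with constants depending on the polytope. We know of no earlier bound on $\tmix$ that is polynomial in $k$ and $l$.

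In Section 5 we show that the bounds $lk^4$ (for $l\ge k$) and $ld^2k^2$ (for $d\ge3$, $k\ge2d$, $l>d$) are attained by boxes, up to constants. We then turn to the density matrices of size $N\ge3$. Both the least number of directions making this body accessible and the least possible value of $\tmix$ are $N^{N+O(1)}$. This corrects a statement about the Bloch basis in \cite{CKKSZ}.

\section{Accessibility and chords}

Throughout, $X\subset\R^d$ is a compact convex set with nonempty interior, $d\ge2$, and $\mu$ is the uniform probability measure on $X$. The letter $C$ denotes absolute constants, which may change from line to line. Fix nonzero vectors $e_1,\dots,e_l$ and write $I_i(y)=X\cap(y+\R e_i)$ for the $i$th chord through $y\in X$. A \emph{move} leads from $y$ to any point of some $I_i(y)$, possibly $y$ itself.

\medskip
\noindent{\bf Definition.} The body $X$ is {\bf $k$--accessible} with respect to $e_1,\dots,e_l$ if some point $x_*\in X$ can be reached from every point of $X$ in $k$ moves.
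\medskip

The definition in \cite{CKKSZ} also asks that all points after the first be interior, although the examples given there, such as the cube with its edge directions, use moves along the boundary. Our condition is weaker, so our upper bounds on mixing cover both readings. It implies that any two points of $X$ are joined by a path of $2k$ moves.

Let $T_i(y,\cdot)$ be the uniform distribution on $I_i(y)$, a point mass if the chord is a single point. The algorithm is the Markov chain with kernel
\[
T=\frac1l\sum_{i=1}^lT_i .
\]
Each $T_i$ is an orthogonal projection in $L^2(\mu)$. For a bounded Borel function $g$ on $X$ put
\[
\cE(g)=\sum_{i=1}^l\int(g-T_ig)^2\,d\mu=l\,\langle g,(I-T)g\rangle_\mu .
\]
The relaxation time $\trel$ is the supremum of $l\Var_\mu(g)/\cE(g)$. The mixing time $\tmix$ is the least $n$ such that $|T^n(x,A)-\mu(A)|\le1/4$ for all $x\in X$ and all Borel sets $A$. After $j\tmix$ steps this distance is at most $2^{-j}$. All these notions are affine invariant.

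Rescale $e_i$ so that a longest chord in its direction is a translate of $[0,e_i]$. Then $I_i(y)$ is a translate of $[0,\ell_i(y)e_i]$, where $\ell_i:X\to[0,1]$ is concave and has maximum $1$. The point $y$ divides $I_i(y)$ into two parts. Let $\beta_i(y)\in[0,1/2]$ be the relative length of the shorter one, with $\beta_i(y)=1/2$ for a one-point chord, and let $\beta=\min_i\beta_i$.

\begin{lemma}\label{volume}
If $X$ is $k$--accessible, then $k\ge d$ and $l\ge d$. After renumbering the vectors and changing coordinates linearly, $e_1,\dots,e_d$ is the standard basis and $\vol X\le(2k)^d$.
\end{lemma}

\begin{proof}
The finitely many affine spaces $x_*+\operatorname{span}(e_{i_1},\dots,e_{i_k})$ cover $X$, so one of them is $\R^d$. Take as the basis $d$ of the vectors with the largest absolute determinant. By Cramer's rule every $e_i$ lies in $[-1,1]^d$. A move changes each coordinate by at most $1$, and so $X\subset x_*+[-k,k]^d$.
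\end{proof}

For $x,y\in X$ and $t\in[0,1]$ write $y\succeq_t x$ if $y\in tx+(1-t)X$. This is the relation underlying the Funk metric. It implies $\ell_i(y)\ge t\ell_i(x)$, by concavity. The next lemma says that a random move contains a fraction of every other move in the same direction.

\begin{lemma}\label{shadow}
If $y\succeq_t x$, $y'\in I_i(y)$ and $x'\in I_i(x)$, then $y'\succeq_{t\beta_i(y')}x'$. Consequently, if $X$ is $k$--accessible, then
\begin{equation}\label{chord}
\ell_i(y)\ge\beta(y)^{2k}\qquad\text{for all $y\in X$ and all $i$.}
\end{equation}
\end{lemma}

\begin{proof}
The point $z=y+t(x'-x)$ lies in $tx'+(1-t)X$, and hence on the chord $I_i(y)$. With $b=\beta_i(y')$ we have $y'\in bz+(1-b)I_i(y)\subset btx'+(1-bt)X$. For \eqref{chord}, join $y$ by $2k$ moves to a point where $\ell_i=1$. Starting from $y\succeq_1y$, apply the first assertion along this path with $y'=y$ each time.
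\end{proof}

\section{A functional inequality for accessible bodies}

In this section $X$ is $k$--accessible and $g$ is a bounded Borel function on $X$. Our aim is to bound $\int g^2d\mu$ by $\cE(g)$ when $g$ has small support.

\subsection{Choice of position}
Let $G$ be a standard Gaussian vector in $\R^d$. We use the following estimate of Bizeul \cite[Corollary 1.5]{B}, which sharpens one of Bizeul and Klartag \cite{BK}.

\begin{theorem}
If $K\subset\R^d$, $d\ge2$, is a convex body in isotropic position, with gauge $\|\cdot\|_K$ and support function $h_K$, then $\E\|G\|_K\cdot\E h_K(G)\le Cd\log d$.
\end{theorem}

Write $\|\cdot\|$ for the gauge of $X$, $|\cdot|$ for the Euclidean norm, and $h$ for the support function of $X-X$. In this section we may thus assume that $0\in\operatorname{int}X$ and
\[
\E\|G\|\le\tfrac14,\qquad \E h(G)\le w:=C_0\,d\log d,
\]
where $C_0\ge2$ is absolute. We have $\|G\|\ge\langle\xi,G\rangle_+$ for $\xi$ in the polar of $X$, and $h(G)\ge|\langle v,G\rangle|$ for $v\in X-X$. Taking expectations gives $\|x\|\le|x|$ and $\operatorname{diam}X\le2w$. So $h$ is $2w$--Lipschitz, and Gaussian concentration yields
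\begin{equation}\label{exp}
\E e^{h(G)/w}\le e^3 .
\end{equation}
We fix $\varepsilon=10^{-5}/w$ and note that $\varepsilon d\le10^{-5}$.

\subsection{Small copies of paths}
The paths supplied by accessibility may all pass through one point, so the method of canonical paths \cite{DS} cannot be applied to them directly. We shrink them and translate them at random instead.

For $p,q\in X$ let $p=z_0(p,q),\dots,z_{2k}(p,q)=q$ be the lexicographically first path of $2k$ moves. The set of all paths is compact, so this defines Borel functions $z_j$. Put $r=\max_i|g-T_ig|$, so that $\int r^2d\mu\le\cE(g)$. In the next two lemmas $\E$ may denote integration with respect to any finite measure.

\begin{lemma}\label{paths}
Let $\eta>0$, let $A\subset X$ be Borel, and let $(Y,P,Q)$ be a random element of $\R^d\times X\times X$. If the law of $Y+\eta z_j(P,Q)$ is at most $\Lambda\mu|_A$ for every $j$, then
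\[
\E\,|g(Y+\eta P)-g(Y+\eta Q)|^2\le36k^2\Lambda\int_Ar^2\,d\mu .
\]
\end{lemma}

\begin{proof}
Consecutive points $y_j=Y+\eta z_j(P,Q)$ lie on a common chord, on which the corresponding $T_ig$ is constant. Hence $|g(y_0)-g(y_{2k})|\le2\sum_{j=0}^{2k}r(y_j)$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

Our first use of this lemma removes a boundary layer by pushing it radially inwards. A radial contraction serves a similar purpose for gradients in \cite{KV}. Here the path has to depend on the point being pushed, and we let it depend only on a noisy copy of that point.

\begin{lemma}\label{hardy}
We have
\[
\int_Xg^2\,d\mu\le2\int_{(1-\varepsilon)X}g^2\,d\mu+Ck^2\log d\;\cE(g).
\]
\end{lemma}

\begin{proof}
Let $\delta(y)=1-\|y\|$. For $t\in\{\varepsilon,\varepsilon/2,\varepsilon/4,\dots\}$ define the following subsets of $X$:
\[
A_t=\{t/2\le\delta<t\},\qquad A_t'=\{t/8\le\delta\le99wt\},\qquad A_t''=\{23t\le\delta\le50t\}.
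\]
The sets $A_t$ partition $X\setminus(1-\varepsilon)X$ up to a null set. Fix $t$ and $s\in[24t,48t]$, and put $\tau=t/16$, $\eta=s+\tau\le49t$ and $\sigma=\tau/s\ge1/768$. Let $y$ be distributed according to $\mu|_{A_t}$. Independently, let $W$ have the law of $G$ conditioned on $X\cap(-X)$, a set of Gaussian measure at least $1/2$. Set
\[
\theta=y+\sigma W,\qquad P=\frac{sy+\tau W}\eta=\frac s\eta\,\theta\in X,\qquad Y=y-\eta P=(1-s)y-\tau W .
\]

We apply Lemma \ref{paths} with $Q=0$. For every $p\in X$,
\begin{align*}
\|Y+\eta p\|&\le(1-s)(1-t/2)+\tau+\eta\le1-t/8,\\
\|Y+\eta p\|&\ge\|y\|-\eta\|P-p\|\ge1-99wt,
\end{align*}
so $Y+\eta p\in A_t'$. Moreover $Y+\eta z_j(P,0)=y+a(\theta)$, where $a(\theta)\in\eta(X-X)$ depends on $\theta$ only. Let $\gamma_\sigma$ be the density of $\sigma G$. The pair $(y,\theta)$ has Lebesgue density at most $2\gamma_\sigma(\theta-y)/\vol X$. Hence the $\mu$--density of $y+a(\theta)$ at a point $z$ is at most
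\[
2\int\gamma_\sigma(\theta-z+a(\theta))\,d\theta\le2\int\gamma_\sigma(\theta-z)e^{\eta h(\theta-z)/\sigma^2}d\theta=2\,\E e^{\eta h(G)/\sigma}\le2e^3,
\]
by \eqref{exp} and $\eta/\sigma\le49\cdot768\,\varepsilon\le1/w$. Therefore
\[
\E|g(y)-g(Y)|^2\le Ck^2\int_{A_t'}r^2\,d\mu .
\]

Now let $s$ be uniform in $[24t,48t]$, independently of $y$ and $W$. Since $s-\tau\le\delta(Y)\le s+t+\tau$, we have $Y\in A_t''$. Given $W$, the $\mu$--density of $Y$ at $z$ equals
\[
\frac1{24t}\int_{24t}^{48t}(1-s)^{-d}\,\mathbf 1_{A_t}\Big(\frac{z+\tau W}{1-s}\Big)\,ds .
\]
Here $(1-s)^{-d}\le2$, and the indicator vanishes unless $0\le1-\|z+\tau W\|-s\le t$. So the density is at most $1/12$, and
\[
\int_{A_t}g^2\,d\mu\le\frac16\int_{A_t''}g^2\,d\mu+Ck^2\int_{A_t'}r^2\,d\mu .
\]
A point lies in at most two of the sets $A_t''$ and in at most $C\log d$ of the sets $A_t'$. Summing over $t$ and moving the term $\frac13\int_Xg^2d\mu$ to the left finishes the proof.
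\end{proof}

\subsection{Measures with one long direction}
Next we decompose $\mu$ into measures that are strongly log-concave in all directions but one. We use Eldan's stochastic localization \cite{E}, run orthogonally to one vector as in Klartag \cite{K} and Eldan, Koehler and Zeitouni \cite{EKZ}. Localization was applied to ordinary hit and run in \cite{CE}. The additional property we need is (d). It allows a different path to be used for each measure of the decomposition.

\begin{lemma}\label{loc}
Let $S\subset X$ be Borel and $\kappa>0$. There is a random probability measure $m=\pi\mu$, where $\pi(x)$ is proportional to $\exp(\langle c,x\rangle-\frac12\langle Bx,x\rangle)$ on $\R^d$, such that
\begin{itemize}
\item[(a)] $\E m=\mu$;
\item[(b)] $B\ge\frac12(I-u\otimes u)$ for some random unit vector $u$;
\item[(c)] $\E(m(S)-\mu(S))^2\le\kappa^2$;
\item[(d)] $\E\sup_{a\in\varepsilon(X-X)}\pi(y+a)\le e^3$ for every $y\in X$.
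\end{itemize}
\end{lemma}

\begin{proof}
For a vector $c$ and a symmetric matrix $B$, let $m=\pi\mu$ be the probability measure of the stated form and let $b$ be its barycenter. Put
\[
\zeta=\int_S(x-b)\,dm,\qquad \Gamma=I-\frac{\zeta\otimes\zeta}{|\zeta|^2+\kappa^2}.
\]
As $X$ is compact, $b$ and $\Gamma$ are bounded Lipschitz functions of $(c,B)$. Given a Brownian motion $(W_t)$, we can therefore solve
\[
dc_t=\Gamma_t\,dW_t+\Gamma_t^2b_t\,dt,\qquad dB_t=\Gamma_t^2\,dt,\qquad c_0=0,\quad B_0=0 .
\]
We take $m=m_1$. It\^o's formula gives $d\pi_t(x)=\pi_t(x)\langle x-b_t,\Gamma_t\,dW_t\rangle$, which proves (a). It also gives $dm_t(S)=\langle\Gamma_t\zeta_t,dW_t\rangle$, and $|\Gamma\zeta|\le\kappa/2$, which proves (c). The matrix $I-B_1=\int_0^1(I-\Gamma_t^2)\,dt$ is positive semidefinite with trace at most $1$. So at most one of its eigenvalues exceeds $1/2$, which proves (b).

For (d) put $V=c_1-B_1y$. Since $B_1\ge0$, the supremum in (d) is at most $\pi_1(y)e^{\varepsilon h(V)}$. Let $\E^y$ denote expectation after reweighting by $\pi_1(y)$. By Girsanov's theorem, $\widetilde W_t=W_t-\int_0^t\Gamma_s(y-b_s)\,ds$ is a Brownian motion for the new law. Now $V=\int_0^1\Gamma_t\,d\widetilde W_t$ has quadratic variation $B_1\le I$. By an observation of Maurey (see the proof of \cite[Proposition 3.1]{BK}), $V+(I-B_1)^{1/2}G'$ is then standard Gaussian if $G'$ is an independent standard Gaussian vector. Jensen's inequality in $G'$ and \eqref{exp} give $\E^ye^{\varepsilon h(V)}\le\E e^{\varepsilon h(G)}\le e^3$.
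\end{proof}

Write $H(\nu|m)$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. We shall use the entropy inequality
\begin{equation}\label{DV}
\int\psi\,d\nu\le H(\nu|m)+\log\int e^\psi dm
\end{equation}
and two standard transport inequalities, valid in any Euclidean structure (see \cite{OV}, and \cite[Chapter 30]{V} for nonsmooth densities). Talagrand's inequality says that $W_2^2(\nu,m)\le4H(\nu|m)$ if the density of $m$ is $e^{-|x|^2/4}$ times a log-concave function. The HWI inequality says that
\[
H(\nu|m)^2\le4\,W_2^2(\nu,m)\int|\nabla F|^2dm
\]
if $m$ is log-concave, $F$ is Lipschitz and $\nu=F^2m$ is a probability measure.

\begin{lemma}\label{lsi}
Let $m=\pi\mu$ be of the form in Lemma \ref{loc} and satisfy (b). There are points $p,q\in X$, depending measurably on $m$, with the following property for $v=q-p$. If $F$ is Lipschitz, $\nu=F^2m$ is a probability measure and $H(\nu|m)\ge1/3$, then
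\[
H(\nu|m)\le C\int\big(|\nabla F|^2+(\partial_vF)^2\big)\,dm .
\]
\end{lemma}

\begin{proof}
Let $p$ be the barycenter of $m$, let $\xi(x)=\langle x-p,u\rangle$, and let $x_\perp$ be the projection of $x$ onto $u^\perp$. By (b) and Pr\'ekopa's theorem, Talagrand's inequality applies to the marginal of $m$ on $u^\perp$. Passing to marginals decreases relative entropy, so every $\nu$ has a coupling $(x,x')$ with $m$ such that
\begin{equation}\label{perp}
\E|x_\perp-x'_\perp|^2\le4H(\nu|m).
\end{equation}

Consider the half-spaces $D=\{\pm\xi\ge t\}$ with $t>0$ rational and $m(D)>0$. Let $q_D$ be the barycenter of $m(\cdot|D)$, let $J_D=\log(1/m(D))$, and put
\[
\sigma=\sup_D\frac{|\xi(q_D)|}{\sqrt{1+J_D}}\in(0,\infty).
\]
Choose the first $D$, in a fixed enumeration, whose ratio is at least $\sigma/2$, and set $q=q_D$. Applying \eqref{perp} to $m(\cdot|D)$ gives $|v_\perp|^2\le4J_D$. Also $\sigma u=\alpha(v-v_\perp)$ with $|\alpha|\le2/\sqrt{1+J_D}$. Hence
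\begin{equation}\label{long}
\sigma|\partial_uF|\le2|\partial_vF|+4|\nabla F| .
\end{equation}

The definition of $\sigma$ gives $m(|\xi|\ge t)\le2e^{1-t^2/\sigma^2}$ for all $t>0$, and so $\int e^{\xi^2/(2\sigma^2)}dm\le1+2e\le e^2$. Write $H=H(\nu|m)$. By \eqref{DV}, $\int\xi^2d\nu\le2\sigma^2(H+2)$ and $\int\xi^2dm\le4\sigma^2$. In the Euclidean norm $(|x_\perp|^2+\sigma^{-2}\langle x,u\rangle^2)^{1/2}$, the coupling \eqref{perp} therefore shows that $W_2^2(\nu,m)\le8H+16\le56H$. The HWI inequality in this norm yields
\[
H\le224\int\big(|\nabla F|^2+\sigma^2(\partial_uF)^2\big)\,dm,
\]
and we conclude by \eqref{long}.
\end{proof}

\subsection{The inequality}
We can now prove the main estimate of this section.

\begin{proposition}\label{FK}
If $M\ge\log2$ and $\mu(g\ne0)\le e^{-M}$, then
\[
\int g^2d\mu\le Ck^2\Big(\log d+\frac{w^2}M\Big)\cE(g),\qquad w=C_0\,d\log d .
\]
\end{proposition}

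\begin{proof}
For $x\in X$ put $f(x)=g((1-\varepsilon)x)$. By Lemma \ref{hardy} it suffices to show that
\begin{equation}\label{goal}
\int f^2d\mu\le Ck^2(1+w^2/M)\,\cE(g).
\end{equation}
The set $S=\{f\neq0\}$ satisfies $\mu(S)\le(1-\varepsilon)^{-d}e^{-M}\le\frac54e^{-M}$. Take $m$ from Lemma \ref{loc} for this set, and $p,v$ from Lemma \ref{lsi}.

\smallskip
\emph{Step 1: smoothing.} For a random vector with density $\rho$ let $\mathcal J_a=4\int(\partial_a\sqrt\rho)^2$ be its Fisher information along $a$. Let $Z_0\in X$ have density proportional to $(1-\|z\|)_+^2e^{-|z|^2/2}$. The function $(1-\|z\|)_+$ is $1$--Lipschitz and at most $1$, and $\E(1-\|G\|)_+^2\ge1/2$. Hence $\mathcal J_a(Z_0)\le8(1+\frac12)^2=18$ for $|a|=1$. Let $U\in[0,1]$ have density $30t^2(1-t)^2$, whose Fisher information is $40$. Take $Z_0$, $U$ and $m$ independent and set
\[
Z=\tfrac12(Z_0+p+Uv)\in X .
\]
Convolution does not increase Fisher information. So, given $m$, the density $\rho$ of $Z$ has $\mathcal J_a\le72$ for $|a|=1$ and $\mathcal J_v\le160$. For fixed $m$ and $x\in X$ define
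\[
F(x)=\E_Z\,g((1-\varepsilon)x+\varepsilon Z),\qquad \Omega(x)=\E_Z\,|g((1-\varepsilon)x+\varepsilon Z)-f(x)|^2 .
\]
The density $\rho$ is Lipschitz with compact support. Thus $F$ is $C^1$ and, since $\int\partial_a\rho=0$,
\[
\partial_aF(x)=-\frac{1-\varepsilon}\varepsilon\int_X\big(g((1-\varepsilon)x+\varepsilon z)-f(x)\big)\,\partial_a\rho(z)\,dz .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{smooth}
(F-f)^2\le\Omega,\qquad|\nabla F|^2+(\partial_vF)^2\le Cw^2\Omega .
\end{equation}

\smallskip
\emph{Step 2: the cost of smoothing.} Given $m$ and $Z$, draw $x$ from $m$, and write $z=z_j(0,Z)$. The conditional $\mu$--density of $(1-\varepsilon)x+\varepsilon z$ at $y$ is $(1-\varepsilon)^{-d}\pi(x_y)\mathbf 1_X(x_y)$, where $x_y=(y-\varepsilon z)/(1-\varepsilon)$. If $x_y\in X$, then $x_y-y=\varepsilon(x_y-z)\in\varepsilon(X-X)$. By (d), the unconditional density is at most $2e^3$. Lemma \ref{paths}, with $Y=(1-\varepsilon)x$, $P=0$, $Q=Z$ and $\eta=\varepsilon$, gives
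\begin{equation}\label{cost}
\E\int\Omega\,dm\le Ck^2\cE(g).
\end{equation}

\smallskip
\emph{Step 3: one measure of the decomposition.} We claim that if $m(S)\le\frac43e^{-M}$, then
\begin{equation}\label{one}
\int f^2dm\le C(1+w^2/M)\int\Omega\,dm .
\end{equation}
We may assume that $\int\Omega\,dm<\frac1{400}\int f^2dm$. Then in $L^2(m)$ we have $\|F-f\|_2\le\frac1{20}\|f\|_2$ and $\|F\|_2\ge\frac{19}{20}\|f\|_2$. Hence the probability measure $\nu=F^2m/\|F\|_2^2$ satisfies $\nu(X\setminus S)\le1/361$. Computing relative entropy on the partition $\{S,X\setminus S\}$, we get
\[
H(\nu|m)\ge\tfrac{360}{361}\big(M-\log\tfrac43\big)-0.02\ge M/2\ge1/3 .
\]
Lemma \ref{lsi} and \eqref{smooth} now give $M\|F\|_2^2\le Cw^2\int\Omega\,dm$, which proves \eqref{one}.

By (c), the condition of Step 3 fails with probability at most $144\kappa^2e^{2M}$. Averaging \eqref{one} and using (a) and \eqref{cost}, we obtain \eqref{goal} with the extra term $144\kappa^2e^{2M}\sup g^2$. It remains to let $\kappa\to0$.
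\end{proof}

\section{The algorithm and its mixing time}

We follow the chain through three stages. It first acquires a density, then its entropy falls to order $kd\log l$, and finally Proposition \ref{FK} takes over. In the three lemmas below $X$ is $k$--accessible. We use the coordinates of Lemma \ref{volume} and write $H(\nu)=H(\nu|\mu)$.

\subsection{Leaving the starting point}

\begin{lemma}\label{start}
Let $n=200kl$. For every $x\in X$ we have $T^{2n}(x,\cdot)\ge0.97\,\nu$ for some probability measure $\nu\le e^{Cn^3}\mu$.
\end{lemma}

\begin{proof}
Let $z$ be the average of $l$ points at which $\ell_1,\dots,\ell_l$ respectively equal $1$. Then $\ell_i(z)\ge1/l$ for all $i$. Fix a path of $2k$ moves from $x$ to $z$. Let $(Y_t)$ be the chain started at $x$, let $i_t$ be the direction chosen at time $t$, and put $b=1/(400n)$. Each of the following events has probability at least $0.99$:
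\begin{itemize}
\item the directions of the path form a subsequence of $i_1,\dots,i_n$;
\item each of $1,\dots,d$ occurs among $i_{n+1},\dots,i_{2n}$;
\item $\beta_{i_t}(Y_t)\ge b$ for all $1\le t\le2n$.
\end{itemize}
For the first two use Markov's inequality, the expected waiting times being at most $2kl$. For the third use a union bound.

Suppose that all three occur. Apply Lemma \ref{shadow} at each step, advancing along the path if $i_t$ is its next direction and taking $x'=x$ otherwise. For $n\le t\le2n$ we obtain $Y_t\succeq_{b^t}z$, so $\ell_i(Y_t)\ge\rho:=b^{2n}/l$ for all $i$.

Condition on $Y_0,\dots,Y_n$ and on all the directions, and write $Y_t=Y_{t-1}+\lambda_te_{i_t}$. Restricted to our event, the law of $(\lambda_{n+1},\dots,\lambda_{2n})$ has density at most $\rho^{-n}$ on $[-1,1]^n$. Choose $d$ of these variables belonging to the directions $1,\dots,d$. When the others are fixed, $Y_{2n}$ is a translate of the vector formed by the chosen ones. Hence the restricted law of $Y_{2n}$ has Lebesgue density at most $(2/\rho)^n$. Its mass is at least $0.97$ and its $\mu$--density is at most $(2k)^d(2/\rho)^n\le e^{Cn^3}$.
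\end{proof}

\subsection{Decay of large entropy}

\begin{lemma}\label{entropy}
Put $H_*=12kd\log l$. Every probability measure $\nu$ with bounded density satisfies
\[
H(\nu T)-H_*\le\Big(1-\frac1{5kdl}\Big)\big(H(\nu)-H_*\big).
\]
\end{lemma}

\begin{proof}
Let $\nu=\varphi\mu$, $D_i=H(\nu|\nu T_i)=H(\nu)-H(\nu T_i)$ and $D=\sum_{i=1}^lD_i$. By convexity $H(\nu T)\le H(\nu)-D/l$. It is therefore enough to prove that $H(\nu)\le5kdD+H_*$.

Under $\nu T_i$ the variable $2\beta_i$ is uniform in $[0,1]$. So $\psi_i=\frac12\log_+(1/(2l\beta_i))$ satisfies $\int e^{\psi_i}d(\nu T_i)=1+1/l$, and \eqref{DV} gives $\int\psi_i\,d\nu\le D_i+1/l$. Since $\log(1/\beta)\le\log(2l)+2\sum_i\psi_i$, we get
\begin{equation}\label{beta}
\int\log(1/\beta)\,d\nu\le\log(2l)+2+2D .
\end{equation}

For $i\le d$, the conditional density under $\nu$ of the $i$th coordinate given the others is $\varphi/(\ell_iT_i\varphi)$. The corresponding conditional differential entropy is $\int\log\ell_i\,d\nu-D_i$. By the chain rule, and since conditioning decreases entropy, the sum of these $d$ quantities is at most the differential entropy of $\nu$, which equals $\log\vol X-H(\nu)$. (This is Han's inequality.) With Lemma \ref{volume}, \eqref{chord} and \eqref{beta} we conclude that
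\[
H(\nu)\le d\log(2k)+D+2kd\big(\log(2l)+2+2D\big)\le5kdD+H_* .\qedhere
\]
\end{proof}

\subsection{Convergence from a bounded density}
The following is the spectral profile argument of Goel, Montenegro and Tetali \cite{GMT}, applied to Proposition \ref{FK}.

\begin{lemma}\label{warm}
We have $\trel\le Clk^2w^2$. If $\nu\le e^{M_0}\mu$ is a probability measure and $M_0\ge2$, then $\sup_A|\nu T^n(A)-\mu(A)|\le0.1$ for
\[
n\ge Clk^2\,(M_0\log d+w^2\log M_0).
\]
\end{lemma}

\begin{proof}
If $g$ has median $0$, apply Proposition \ref{FK} with $M=\log2$ to its positive and negative parts. Since $\cE(g_+)+\cE(g_-)\le\cE(g)$, the bound on $\trel$ follows.

Let $\varphi_n$ be the density of $\nu T^n$, let $V_n=\int\varphi_n^2d\mu$, and let $L_n=\log(V_n/4)\le M_0$. As $0\le T\le I$, we have $V_n-V_{n+1}\ge\cE(\varphi_n)/l$. The function $g=(\varphi_n-V_n/4)_+$ satisfies
\[
\mu(g\ne0)\le e^{-L_n},\qquad\int g^2d\mu\ge V_n/2,\qquad\cE(g)\le\cE(\varphi_n).
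\]
As long as $L_n\ge\log2$, Proposition \ref{FK} therefore gives
\[
L_{n+1}\le L_n-\frac1{Clk^2(\log d+w^2/L_n)} .
\]
So $L_n$ falls from a value $L$ to at most $\max(L/2,\log2)$ within $Clk^2(L\log d+w^2)$ steps. After $C\log M_0$ such rounds, with geometrically decreasing $L$, we have $V_n\le8$. Another $C\trel$ steps bring the distance below $0.1$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{main}
Let $X\subset\R^d$, $d\ge2$, be a convex body, and let $e_1,\dots,e_l$ be nonzero vectors.
\begin{itemize}
\item[(i)] If $X$ is $k$--accessible with respect to these vectors, then
\[
\trel\le C\,l\,d^2k^2\log^2d,\qquad
\tmix\le C\,l\,d\,k^3\log^2d\,\log(kl)\le C\,l\,k^4\log^3(kl).
\]
\item[(ii)] If $\tmix<\infty$, then $X$ is $2\tmix$--accessible with respect to these vectors.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The first bound is contained in Lemma \ref{warm}. Fix $x\in X$ and take $\nu$ from Lemma \ref{start}, so that $H(\nu)\le C(kl)^3$. By Lemma \ref{entropy}, $Ckdl\log(kl)$ further steps turn $\nu$ into a measure $\nu'=\varphi\mu$ with $H(\nu')\le2H_*$. Then $\int\log_+\varphi\,d\nu'\le H(\nu')+1\le3H_*$. By Markov's inequality, $\nu'\ge0.99\,\nu''$ for a probability measure $\nu''\le2e^{300H_*}\mu$. Apply Lemma \ref{warm} to $\nu''$ with $M_0=301H_*$. The chain started at $x$ is then within $0.03+0.01+0.1<1/4$ of $\mu$. The total number of steps is at most
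\[
Clk^2\big(kd\log l\,\log d+d^2\log^2d\,\log(kl)\big),
\]
and the stated bounds follow from $d\le k$.

(ii) Let $n=\tmix$. The set $A_x$ of points reachable from $x$ in $n$ moves is compact and $T^n(x,A_x)=1$. Hence $\mu(A_x)\ge3/4$, and any two such sets meet. Since moves can be reversed, any two points are joined by $2n$ moves.
\end{proof}

\section{Applications to boxes and quantum states}

\subsection{Boxes}
The cube with its $d$ edge directions is $d$--accessible. The chain is exactly uniform once every direction has been chosen, so $\tmix\le\lceil d\log(4d)\rceil$. Thus Theorem \ref{main}(ii) is sharp up to a logarithm.

With other directions the same body shows that part (i) is sharp. As in the cylinder example for hit and run \cite{LV}, the reason is that typical chords are $d$ times shorter than central ones.

\begin{proposition}
For all $d\ge3$, $k\ge2d$ and $l\ge d+1$ there is a box in $\R^d$ which is $k$--accessible with respect to $l$ distinct directions and for which
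\[
2\tmix\ge\trel\ge l\,d^2k^2/128 .
\]
In particular, for all $l\ge k\ge6$ the choice $d=\lfloor k/2\rfloor$ gives $\tmix\ge lk^4/C$.
\end{proposition}

\begin{proof}
Let $X=[-1,1]^{d-1}\times[-L,L]$ with $L=\lfloor(k-d+1)/2\rfloor\ge k/4$. Take the first $d-1$ coordinate vectors, $a=(1,\dots,1,0)$, $a'=(1,\dots,1,1)$, and any $l-d-1$ further directions with last coordinate $0$. In $d-1$ moves we reach the last coordinate axis. A move along $a'$ followed by one along $a$ returns to this axis and changes the height by any amount up to $1$. So the origin is reached in $d-1+2L\le k$ moves.

The function $g(x)=x_d$ has variance $L^2/3$ and changes only along $a'$. On such a chord it is uniform in an interval of length at most $\min_{i<d}(1-x_i)+\min_{i<d}(1+x_i)$. Each minimum has second moment $8/(d(d+1))$ under $\mu$. Hence $\cE(g)\le8/(3d^2)$ and $\trel\ge ld^2L^2/8$.

Finally, $\langle f,T^{j\tmix}f\rangle_\mu=O(2^{-j})$ for every bounded $f$ of mean zero. By the spectral theorem, $1/\trel\ge1-2^{-1/\tmix}\ge1/(2\tmix)$.
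\end{proof}

\subsection{Quantum states}
Let $\Omega_N$ be the body of positive semidefinite complex $N\times N$ matrices of trace $1$. Its directions are traceless Hermitian matrices. It is stated in \cite[Section 5.2]{CKKSZ} that $\Omega_N$ is accessible with respect to the $N^2-1$ vectors of the Bloch basis. The argument assumes that setting Bloch coordinates to zero preserves positivity, which is true for $N=2$. For larger $N$ no basis suffices, since $N^2-1<N^{N-1}$.

\begin{theorem}
Let $N\ge3$. The least number of directions with respect to which $\Omega_N$ is accessible lies between $N^{N-1}$ and $CN^N\log N$. The least value of $\tmix$ over all finite sets of directions lies between $\frac34N^{N-1}$ and $N^{N+C}$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Say that a direction $A$ \emph{frees} a unit vector $\psi$ if $\psi\psi^*+tA\ge0$ for some $t\ne0$. We claim that a fixed $A$ frees a uniformly random $\psi$ with probability at most $N^{1-N}$.

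If $A$ frees $\psi$, then $tA$ is positive semidefinite on $\psi^\perp$, so it has exactly one negative eigenvalue. Up to a positive factor, $tA=\operatorname{diag}(-1,a_1,\dots,a_{N-1})$ in an eigenbasis, with $a_j\ge0$ and $\sum a_j=1$. Testing on the vectors $(-\sum_{j\ge1}\bar\psi_jz_j,\bar\psi_0z_1,\dots,\bar\psi_0z_{N-1})\in\psi^\perp$ gives
\[
\Big|\sum_{j\ge1}\bar\psi_jz_j\Big|^2\le|\psi_0|^2\sum_{j\ge1}a_j|z_j|^2\qquad\text{for all }z\in\mathbb C^{N-1}.
\]
If some $a_j=0$, this forces $\psi_j=0$, an event of probability zero. Otherwise $tA$ has $N-1\ge2$ positive eigenvalues, so the sign of $t$ is determined by $A$. Taking $z_j=\psi_j/a_j$ gives $\sum_{j\ge1}|\psi_j|^2/a_j\le|\psi_0|^2$. The numbers $|\psi_j|^2$ are proportional to independent standard exponential variables. So this event has probability
\[
\prod_{j=1}^{N-1}\frac{a_j}{1+a_j}\le N^{1-N},
\]
by concavity of $\log(a/(1+a))$. This proves the claim.

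It follows that for any $l$ directions some $\psi$ is freed by at most $lN^{1-N}$ of them. If $l<N^{N-1}$, no move leaves $\psi\psi^*$, and $\Omega_N$ is not accessible. In any case the chain started at $\psi\psi^*$ stays there for $n$ steps with probability at least $1-nN^{1-N}$. Hence $\tmix\ge\frac34N^{N-1}$.

\smallskip
\emph{Upper bounds.} We begin with a standard random covering. In the metric $(1-|\langle\phi,\psi\rangle|^2)^{1/2}$ on pure states, a ball of radius $s\le1$ has measure $s^{2(N-1)}$. So there is an $N^{-3/2}$--net with at most $e^{CN\log N}$ points, and a ball of radius $N^{-1/2}(1-2/N)$ has measure at least $N^{1-N}/C$. By a union bound, $CN^N\log N$ random balls of this radius cover the net with positive probability. We obtain a set $\Phi$ of that size such that every $\psi$ satisfies
\[
b:=1-|\langle\phi,\psi\rangle|^2\le(1-1/N)/N\qquad\text{for some }\phi\in\Phi .
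\]
As directions take $A_\phi=I/N-\phi\phi^*$ for $\phi\in\Phi$, together with a Hilbert--Schmidt orthonormal basis of the traceless Hermitian matrices.

Let $\rho\in\Omega_N$. A top eigenvector $\psi$ satisfies $\rho\ge\psi\psi^*/N$. Choose $\phi$ as above and split it into its components along and orthogonal to $\psi$. This gives $\phi\phi^*\le(N+1)\psi\psi^*+(1+1/N)bI$, and so $A_\phi\ge N^{-3}I-(N+1)\psi\psi^*$. One move therefore leads to
\[
\rho'=\rho+\frac{A_\phi}{N(N+1)}\ge\frac I{2N^5}.
\]
The segment from $\rho'$ to $I/N$ satisfies the same lower bound and has Hilbert--Schmidt length at most $1$. Cut it into $2N^5$ equal pieces and traverse each by $N^2-1$ moves along the orthonormal basis. Every intermediate point is within $1/(2N^5)$ of the segment in operator norm, so it is a state. Thus $\Omega_N$ is $2N^7$--accessible with $l\le CN^N\log N$ directions, and Theorem \ref{main} gives $\tmix\le N^{N+C}$.
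\end{proof}

\section{Concluding Remarks}

The number $k$ was introduced in \cite{CKKSZ} as a sufficient condition for convergence. Theorem \ref{main} shows that it governs the worst-case mixing time: for a family of bodies with polynomially many directions, $\tmix$ is polynomial in the dimension if and only if the least $k$ is. To prove rapid mixing from every point it is enough to exhibit short paths, however badly they overlap.

The lower bounds for $\Omega_N$ concern the worst starting point, and are proved by starting at a pure state. They do not rule out fast convergence from a point deep inside, such as $I/N$.

Up to logarithms, our bound on $\trel$ is optimal in $l$, $d$ and $k$ separately, in the range of Section 5.1. The bound on $\tmix$ is optimal when $k$ is of order $d$. When $k$ is much larger than $d$, a factor $k/d$ remains between the upper bound $ldk^3$ and the example of order $ld^2k^2$. We do not know whether the upper bound can be lowered to match it.

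\begin{thebibliography}{99}
\bibitem{B} P. Bizeul, \emph{Optimal $MM^*$ bounds for convex bodies}, arXiv:2607.29458.
\bibitem{BK} P. Bizeul and B. Klartag, \emph{Distances between non-symmetric convex bodies: optimal bounds up to polylog}, arXiv:2510.20511.
\bibitem{KMP} Q. Chen, J. Liu, M. Qin, L. J. Schulman, F. Song, P. Yao and M. Zhao, \emph{A tale of two walks: from Kac to KMP and back}, arXiv:2609.38044.
\bibitem{CE} Y. Chen and R. Eldan, \emph{Hit-and-run mixing via localization schemes}, Discrete Comput. Geom. 75 (2026), 747--794.
\bibitem{CKKSZ} B. Collins, T. Kousha, R. Kulik, T. Szarek and K. \.Zyczkowski, \emph{The accessibility of convex bodies and derandomization of the hit and run algorithm}, arXiv:1312.7061.
\bibitem{DLM} P. Diaconis, G. Lebeau and L. Michel, \emph{Gibbs/Metropolis algorithms on a convex polytope}, arXiv:1104.0749.
\bibitem{DS} P. Diaconis and D. Stroock, \emph{Geometric bounds for eigenvalues of Markov chains}, Ann. Appl. Probab. 1 (1991), 36--61.
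\bibitem{E} R. Eldan, \emph{Thin shell implies spectral gap up to polylog via a stochastic localization scheme}, Geom. Funct. Anal. 23 (2013), 532--569.
\bibitem{EKZ} R. Eldan, F. Koehler and O. Zeitouni, \emph{A spectral condition for spectral gap: fast mixing in high-temperature Ising models}, Probab. Theory Related Fields 182 (2022), 1035--1051.
\bibitem{GMT} S. Goel, R. Montenegro and P. Tetali, \emph{Mixing time bounds via the spectral profile}, Electron. J. Probab. 11 (2006), 1--26.
\bibitem{K} B. Klartag, \emph{Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets}, J. Geom. Anal. 28 (2018), 2008--2027.
\bibitem{KV} Y. Kook and S. Vempala, \emph{Spectral gaps of hit-and-run and coordinate hit-and-run}, arXiv:2608.16878.
\bibitem{LaV} A. Laddha and S. Vempala, \emph{Convergence of Gibbs sampling: coordinate hit-and-run mixes fast}, Discrete Comput. Geom. 70 (2023), 406--425.
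\bibitem{LV} L. Lov\'asz and S. Vempala, \emph{Hit-and-run from a corner}, SIAM J. Comput. 35 (2006), 985--1005.
\bibitem{NRS} H. Narayanan, A. Rajaraman and P. Srivastava, \emph{Sampling from convex sets with a cold start using multiscale decompositions}, Probab. Theory Related Fields 191 (2025), 1169--1232.
\bibitem{NS} H. Narayanan and P. Srivastava, \emph{On the mixing time of coordinate hit-and-run}, Combin. Probab. Comput. 31 (2022), 320--332.
\bibitem{OV} F. Otto and C. Villani, \emph{Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality}, J. Funct. Anal. 173 (2000), 361--400.
\bibitem{S} A. Smith, \emph{Analysis of convergence rates of some Gibbs samplers on continuous state spaces}, arXiv:1108.5415.
\bibitem{V} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.
\end{thebibliography}

\end{document}
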